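# Optimal Sequential Likelihood Free Inference using Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many simulations are needed to learn a likelihood-free posterior in $R$ adaptive rounds. The summary statistic is assumed to concentrate, at a known scale $\sigma$, around finitely many Hölder functions of order $s>1$ of a $p$-dimensional parameter, and to resolve $r\le p$ dimensions. Its fluctuations must converge in total variation, but need not be Gaussian. For total variation error averaged over the prior predictive law, the threshold is $\sigma^{-\max\{p-r,\,p/S_R\}/s}$, where $S_R=\sum_{i<R}(sr/p)^i$. Above it, a mixture of experts surrogate recovers the exact posterior given the summary. Below it, every procedure has worst-case error tending to one. A bounded number of rounds is therefore optimal when $r<p$. When $r=p$, every round lowers the exponent, until roughly $\log\log(1/\sigma)$ simulations suffice. For $r<p$, we also find the number of data sets at which amortization becomes optimal. For a uniform prior and Hölder noise densities of order at least one with exponential tails, we find the cost of accuracy $\varepsilon$ up to powers of $\log(1/\varepsilon)$.**

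***Index Terms*—Likelihood Free Inference, Bayesian Synthetic Likelihood, Mixture of Experts, Sequential Design, Minimax Lower Bounds**

## I. Introduction

Likelihood-free inference computes a posterior from a model that can only be simulated, and its cost is usually counted in simulations. Bayesian Synthetic Likelihood (BSL) [18], [21] treats a summary statistic as Gaussian and simulates afresh at every step of a Markov chain. Forbes, Nguyen and Nguyen [8] instead fit a Mixture of Experts (MoE) with locally linear means [5], once, to simulations from the prior. Their aims are to save simulations, to dispense with central limit theorems, and to relate the surrogate posterior to the true one. Their theorems keep the sample size and the number of experts fixed, and so leave open how many simulations these aims require.

The two methods are the ends of a range. The MoE method uses one round of simulation, while BSL uses as many rounds as the chain has steps. Sequential methods [4], [11], [16] lie between them, and often do better than one-round methods in benchmarks [13]. We ask what each additional round is worth.

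We answer this question for smooth simulators whose summaries concentrate as the sample size $n$ grows. We allow non-Gaussian limits, summaries with several possible limiting values, and unidentified parameters. For example, take root-$n$ summaries whose limits have Lipschitz gradients and resolve $r$ of the $p$ parameter directions. The number of simulations needed in $R$ rounds is then of order

$$n^{\frac14\max\left\{p-r,\ \frac{p}{1+\lambda+\dots+\lambda^{R-1}}\right\}},\qquad \lambda=\frac{2r}{p}.$$

The lower bound holds for all procedures, even when the noise is known to be Gaussian. The upper bound is attained by a sequential MoE that knows nothing about the shape of the noise. Dropping Gaussianity thus leaves the threshold unchanged.

## II. Simulation budgets in likelihood free inference

### A. Simulators and procedures

Let $\Pi$ be a prior on $\mathbb T=[0,1]^p$, and let $|\cdot|$ be the maximum norm. One simulation at $\theta$ returns the summary $\eta\in\mathbb R^d$ of a synthetic data set of size $n$. We write its density as

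$$f(\eta|\theta)=\sum_{j=1}^J\sigma^{-d}\,q_j\Big(\frac{\eta-b_j(\theta)}{\sigma}\,\Big|\,\theta\Big),\tag{1}$$

where $q_j\ge0$ and $\sum_j\int q_j(\xi|\theta)\,\mathrm d\xi=1$. That is, a branch $j$ is drawn and $\eta=b_j(\theta)+\sigma\xi$. The label $j$ is not observed. The scale $\sigma=\sigma_n\le1/2$ is known, and limits are taken as $\sigma_n\to0$. The functions $b_j$ and the noise law $q=(q_j)_j$ are unknown and may depend on $n$. We put

$$\|q-q'\|_\theta=\sum_j\int|q_j(\xi|\theta)-q_j'(\xi|\theta)|\,\mathrm d\xi .$$

A function has Hölder norm of order $s$ at most $L$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Fix $s>1$, an integer $1\le r\le\min(p,d)$, and $L\geq1$. Our assumptions are as follows.

- **(A1)** Each $b_j$ has Hölder norm of order $s$ at most $L$.
- **(A2)** $\int_{|\xi|\le L}q_j(\xi|\theta)\,\mathrm d\xi\ge1/L$ for all $j$ and $\theta$.
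- **(A3)** Under the prior predictive law, $\mathbb P(|\eta-y|\le\rho)\le L\rho^r$ for all $y\in\mathbb R^d$ and $\rho\ge\sigma$.
- **(A4)** $\sup_\theta\|q-q_\infty\|_\theta\to0$ for some noise law $q_\infty$ that is $L^1$-continuous in $\theta$.

Assumption (A3) bounds the acceptance rate of rejection-based approximate Bayesian computation (ABC) at tolerance $\rho$. It expresses that the summary resolves at least $r$ dimensions, and allows posteriors spread along sets of dimension $p-r$. Assumption (A4) requires no moments and no particular shape.

Let $\theta^*\sim\Pi$, and let the observed summary be $\eta\sim f(\cdot|\theta^*)$. An *$R$-round procedure* knows $\eta$, $\Pi$, $\sigma$ and the constants above. In each round it chooses a batch of parameter values, using earlier outputs and its own randomness, and receives an independent simulation at each. It finally returns a probability measure $\hat\Pi$. Its *error* is

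$$\mathbb E\,\mathrm{TV}\big(\hat\Pi,\Pi(\cdot|\eta)\big).$$

It has *budget* $N$ if it never makes more than $N$ simulations. Throughout,

$$\lambda=\frac{sr}{p},\qquad S_R=\sum_{i=0}^{R-1}\lambda^i,\qquad a_R=\frac1s\max\Big\{p-r,\frac p{S_R}\Big\}.\tag{2}$$

Note that $S_0=0$ and $S_i=1+\lambda S_{i-1}$.

### B. Earlier theoretical results

The asymptotic theory of BSL [10] assumes a central limit theorem and an identified parameter. Under similar conditions, [12] shows that regression-adjusted ABC remains efficient when its proposal is already suitably concentrated. The accuracy of ABC at fixed $n$ is studied in [2], and its minimax optimality as a statistical estimator in [14]. For learned surrogates, [9] and [23] give sufficient budgets for one round. The analysis in [9] assumes a learning rate for the surrogate, and explicitly sets sequential methods aside. None of these works gives a lower bound on the number of simulations that holds for all procedures.

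Several ideas that we use come from elsewhere. Discarding implausible parameters in waves is history matching [20], and simulating from a truncated prior is proposed in [4]. Adaptive sampling is known to reduce the effective dimension in boundary and level set estimation [1], [3]. Geometric exponents and $\log\log$ round counts arise in batched bandits [7], [17], and $\log\log$ query counts arise in root finding [15]. The exponent $a_1=p/s$ is the classical cost of recovering a Hölder function to accuracy $\sigma$. We also use minimum distance selection [6], [22] and a variant of Assouad's method [19]. Our contribution is the matching upper and lower bounds for the posterior, for every number of rounds.

## III. Sequential BSL via mixtures of experts

### A. Surrogate likelihoods on truncated priors

A *cube* is a cell of the regular partition of $\mathbb T$ with dyadic side $2^{-i}$, $i\ge0$. A *bin* is a cell of the grid $\rho\mathbb Z^d$, where $\rho$ is a power of two. Unless stated otherwise, constants $c,C,C_0,\dots$ depend only on $(p,d,r,s,J,L)$.

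The tuning parameters are $M,T\ge1$, $\tau\in(0,1/2]$, $w\in(0,1]$, a dyadic $g$, and, for each cube $G$ of side $g$, a list $\mathscr L_G$ of at most $e^H$ noise laws.

*Probing a cube.* Fix $\nu$ nodes in the unit cube that determine polynomials of degree less than $s$, and rescale them to the cube $Q$. At each node, make $m=\lceil8L\log(\nu JR/\tau)\rceil$ simulations. Call an output *popular* if at least $m/(2L)$ outputs lie within $2L\sigma$ of it. Retain a maximal set of popular outputs whose mutual distances exceed $4L\sigma$, or retain $0$ if none is popular. At most $2L$ values are retained at each node. The *candidates* of $Q$ are the at most $(2L)^\nu$ polynomials that interpolate one retained value at each node.

*Localizing to a dyadic side $\ell$.* Put $h_R=\ell$. For $1\le i<R$, let $h_i$ be the smallest dyadic number that is at least

$$\max\{M^{-S_i/p},\ \sigma^{1/s},\ \ell\}.$$

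For $2\le i\le R$, let $\rho_i$ be the smallest power of two that is at least $C_0(h_i+h_{i-1}^s+T\sigma)$.

All cubes of side $h_1$ are *active* at level 1. In round $i<R$, probe the active cubes of level $i$. A cube of side $h_{i+1}$ is active at level $i+1$ if two conditions hold:

- its parent at level $i$ is active;
- some candidate of the parent, evaluated at the centre of the cube, lies within $\rho_{i+1}$ of the bin of side $\rho_{i+1}$ that contains $\eta$.

*Fitting.* Let $h$ be the largest dyadic number not exceeding $c(\sigma w)^{1/s}$. Run the localizations to sides $h$ and $g$ in parallel. Let $K_h$ and $K_g$ be their numbers of active cubes at level $R$, and let $\mathbb A$ be the intersection of the two active regions.

In round $R$, probe the $K_h$ active cubes of side $h$. For each such cube $Q$, list the polynomials whose value at each node lies in $c\sigma w\mathbb Z^d$ and within $6L\sigma$ of a value retained there. Let $\mathscr H$ consist of all conditional densities on $\mathbb A$ of the form

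$$\sum_{j=1}^J\sigma^{-d}\,q_{G,j}\Big(\frac{y-P_{Q,j}(\theta)}\sigma\,\Big|\,\theta\Big),\qquad\theta\in Q\cap G,\tag{3}$$

with $q_G\in\mathscr L_G$ and each $P_{Q,j}$ in the list of $Q$. Then

$$\log|\mathscr H|\le\Gamma:=CK_h\log(e/w)+HK_g .$$

In the same round, simulate at $\lceil(\Gamma+1)/\tau^2\rceil$ independent draws from $\Pi(\cdot|\mathbb A)$. Use these pairs to select $\hat f\in\mathscr H$ by minimum distance (Lemma 1 in the Appendix). Return

$$\hat\Pi(\mathrm d\theta)\propto\mathbf 1_{\mathbb A}(\theta)\,\hat f(\eta|\theta)\,\Pi(\mathrm d\theta),$$

or return $\Pi$ if this is undefined.

Our lists will consist of Gaussian mixtures that are constant in $\theta$ on small cubes. Then (3) is an MoE with Gaussian experts, whose means are affine when $s\le2$. Its gates are multiples of indicators of cubes, which are limits of the Gaussian gates of [8]. When $R=1$, the fit does not use $\eta$ and is fully amortized.

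### B. Approximation error and cost

Define the approximation error

$$\begin{aligned}\Delta(q)={}&\sup_\theta\sum_j\int_{|\xi|>T}q_j(\xi|\theta)\,\mathrm d\xi+\sup_\theta\sum_j\sup_{|y|\le w}\int|q_j(\xi+y|\theta)-q_j(\xi|\theta)|\,\mathrm d\xi\\&+\max_G\min_{q'\in\mathscr L_G}\sup_{\theta\in G}\|q-q'\|_\theta ,\end{aligned}$$

and put $V(\ell)=\ell^{-p}\{(\ell+T\sigma)^r+M^{1-S_R}\}$.

**Proposition 1** (Error and cost)**.** *Under (A1) and (A2), the procedure has error at most $C(\tau+\Delta(q))$. If (A3) also holds, its expected number of simulations is at most*

$$C\log\frac R\tau\Big\{RM+RT^r\sigma^{-(p-r)/s}+V(h)\Big\}+\frac C{\tau^2}\Big\{1+V(h)\log\frac ew+HV(g)\Big\}.\tag{4}$$

The constant $C$ does not depend on $R$ or on the prior. A wrong value of $r$ can increase the cost, but does not affect the error bound. All proofs are given in the Appendix.

### C. Posterior consistency

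To respect a budget, we stop the procedure and return $\Pi$ if a round would exceed it. For lower bounds, let $\mathscr G_\sigma$ be the set of simulators $\eta=b(\theta)+\sigma\xi$, with $\xi$ standard Gaussian, that satisfy (A1)–(A3) for the uniform prior. We view them as having $J$ identical branches, and take $L$ larger than a constant depending on $(p,d,s,J)$.

**Theorem 1** (Threshold for $R$ rounds)**.** *Fix $R\ge1$.*

*(a) If $N\sigma^{a_R}\to\infty$, the procedure can be tuned, without knowledge of $(b_j)_j$ or $q_\infty$, to have budget $N$ and error tending to $0$ for every sequence of simulators satisfying (A1)–(A4). Here (A3) may be replaced by the following condition: $\Pi$ has a density, and the $b_j$ do not depend on $n$ and have Jacobians of rank at least $r$ almost everywhere.*

*(b) If $N\sigma^{a_R}\to0$, then for any sequence of $R$-round procedures with budget $N$, the supremum of the error over $\mathscr G_\sigma$ tends to $1$.*

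Suppose that $r<p$. As $R$ grows, $S_R$ either diverges or tends to $p/(p-sr)>p/(p-r)$. Hence

$$R_*=\min\{R:S_R\ge p/(p-r)\}$$

is finite, and $a_R=(p-r)/s$ for all $R\ge R_*$. For $s=2$, we have $R_*=2$ exactly when $r\le p/2$. When $r=p$, every additional round lowers the exponent.

**Theorem 2** (Fully resolved parameters)**.** *Let $r=p$ and $\Lambda=\log_s\log(1/\sigma)$.*

*(a) With $\lceil\Lambda\rceil$ rounds, the conclusion of Theorem 1(a) holds whenever $N/(\Lambda\log\Lambda)\to\infty$.*

*(b) Fix $\alpha\in(0,1)$ and $A>0$. The conclusion of Theorem 1(b) holds for procedures with at most $\alpha\Lambda$ rounds and budget $(\log(1/\sigma))^A$. In particular, it holds for all procedures with budget $\alpha\Lambda$.*

The usual argument for one round is that the surrogate can be reused. Suppose now that $D$ independent observed summaries are given at once, that simulations may be shared between them, and that the error is averaged over them.

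**Theorem 3** (When amortization pays)**.** *Let $r<p$ and $1\le D\le\sigma^{-r/s}$.*

*(a) If $N/(D\sigma^{-(p-r)/s})\to\infty$, the conclusion of Theorem 1(a) holds with $R_*$ rounds.*

*(b) If $N/(D\sigma^{-(p-r)/s})\to0$, the conclusion of Theorem 1(b) holds whatever the number of rounds.*

With $D=1$, this shows that unlimited adaptivity does not improve on the threshold for $R_*$ rounds. More generally, sharing simulations does not lower the threshold until $D$ reaches $\sigma^{-r/s}$. At that point the threshold is $\sigma^{-p/s}$, the cost of one amortized fit.

### D. Optimal convergence rates

We now let the accuracy vary. Fix $\beta\ge1$, and replace (A4) by the following condition.

- **(A5)** Each $q_j$ has Hölder norm of order $\beta$ at most $L$, jointly in $(\theta,\xi)$, and $\sum_j\int e^{|\xi|/L}q_j(\xi|\theta)\,\mathrm d\xi\le L$ for all $\theta$.

Take the uniform prior. Let $N_R(\sigma,\varepsilon)$ be the infimum of those $N$ for which some $R$-round procedure has error at most $\varepsilon$, and makes at most $N$ simulations in expectation, for every simulator satisfying (A1)–(A3) and (A5). Put

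$$\ell_1=(\sigma\varepsilon)^{1/s},\quad\ell_2=\varepsilon^{1/\beta},\quad A_1=\varepsilon^{-2}\ell_1^{-p},\quad A_2=\varepsilon^{-2}\ell_2^{-p-d},$$

$$N_{\rm amort}=A_1+A_2,\qquad N_{\rm seq}=A_1(\ell_1+\sigma)^r+A_2(\ell_2+\sigma)^r .$$

Here $A_1$ is the cost of learning the branches over all of $\mathbb T$, and $A_2$ is the cost of learning the noise law.

**Theorem 4** (Simulation complexity)**.** *Fix $R\geq1$ and a sufficiently large $L$. There are positive constants $c,C,\sigma_0,\varepsilon_0$, depending also on $\beta$ and $R$, such that for $\sigma\le\sigma_0$ and $\varepsilon\le\varepsilon_0$,*

$$c\le\frac{N_R(\sigma,\varepsilon)}{N_{\rm seq}+N_{\rm amort}^{1/S_R}}\le C\Big(\log\frac1\varepsilon\Big)^C .$$

*A lower bound of order $N_{\rm seq}$ also holds with unlimited rounds.*

Thus $R$ rounds reduce the amortized cost to its $S_R$-th root, until the floor $N_{\rm seq}$ is reached. No factor of $\log(1/\sigma)$ is lost.

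## IV. Illustrations

Table I evaluates the threshold of Theorem 1 for $s=2$ and $\sigma=n^{-1/2}$.

TABLE I. EXPONENT OF $n$ IN THE SIMULATION THRESHOLD.

| $(p,r)$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R\to\infty$ |
|---|---|---|---|---|---|
| $(2,2)$ | $1/2$ | $1/6$ | $1/14$ | $1/30$ | $0$ |
| $(2,1)$ | $1/2$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $(10,10)$ | $5/2$ | $5/6$ | $5/14$ | $1/6$ | $0$ |
| $(10,8)$ | $5/2$ | $25/26$ | $1/2$ | $1/2$ | $1/2$ |

The first two examples below are of the kinds that [8] singles out as beyond the theory of Gaussian BSL. In both, $\Pi$ has a density, and $a:\mathbb T\to[1,2]$ is smooth with nonzero gradient almost everywhere. Theorem 1(a) applies to both with $r=1$.

### A. A degenerate V-statistic

Let the $X_i$ be independent and uniform on the sphere of radius $a(\theta)$ in $\mathbb R^3$. Then

$$\eta=\frac1{2n^2}\sum_{i,l}\|X_i-X_l\|_2^2=a(\theta)^2-\|\bar X\|_2^2 .$$

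Here $\sigma=1/n$. By the local limit theorem in $L^1$, the noise converges in total variation to $-a(\theta)^2\chi_3^2/3$. The convergence is uniform because $a(\theta)$ is only a scale factor.

### B. An extremum estimator with two solutions

Let the $X_i$ be independent $\mathcal N(a(\theta)^2,1)$ variables. Let $\eta$ minimize $t\mapsto(t^4-\bar X^2)^2$, with the tie broken by a fair coin. There are two branches $\pm a(\theta)$, and $\sigma=n^{-1/2}$. Scheffé's theorem gives (A4). The mean of $\eta$ is zero for every $\theta$.

### C. Two moons

Multiply the noise of the two moons simulator of [8] by $\sigma$. Then $p=r=2$, and (A1) fails only along the fold $\theta_1+\theta_2=0$. In the proof of Proposition 1, we may declare every cube that meets the fold to be bad. This adds to the error a multiple of the prior mass of the first-level cubes that meet the fold, which vanishes for fixed $R$. So Theorem 1(a) still holds, with the exponents in the first row of Table I.

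## V. Conclusion

For the simulators considered here, the value of a round is governed by the single ratio $\lambda=sr/p$, and a locally polynomial MoE attains the optimal threshold for every fixed number of rounds.

The results have several limits. The error is averaged over the prior predictive law, and the constants may grow quickly with the dimension. We count simulations only: the selection step searches an exponentially large set, and we do not analyse an Expectation–Maximization substitute. The lower bounds concern procedures that return a whole posterior and simulate only at sample size $n$. Finally, the budgets in Theorem 2 differ by a factor of order $\log\Lambda$.

## VI. Appendix

We write $k=p-r$, and use one result from the literature.

**Lemma 1** (Theorems 6.3 and 7.1 in [6])**.** *Given a finite set $\mathscr H$ of densities and $m'$ independent draws from a density $f$, the minimum distance estimate $\hat f\in\mathscr H$ satisfies*

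$$\mathbb E\|\hat f-f\|_1\le3\min_{f'\in\mathscr H}\|f'-f\|_1+4\sqrt{\log(2|\mathscr H|^2)/(2m')}.$$

### A. Upper bounds

*Proof of Proposition 1.* Suppose that the probes of all cubes, at all levels of both localizations, are drawn in advance and independently of $(\theta^*,\eta)$. Call them the *table*. The procedure pays only for the entries it reads.

*Step 1: probes.* Call a cube *good* if, at each of its nodes, every branch is within $5L\sigma$ of a retained value, and *bad* otherwise. Fix a node $\theta$ and a branch $j$. By (A2) and Chernoff's bound, at least $m/(2L)$ outputs lie within $L\sigma$ of $b_j(\theta)$, except with probability $e^{-m/(8L)}$. These outputs are popular, so each is within $4L\sigma$ of a retained value. Hence a cube is bad with probability at most $\tau/R$.

Interpolation reproduces Taylor polynomials, and its operator norm does not depend on the side of the cube. By (A1), on a good cube of side $\ell$, every branch is therefore uniformly within $C(\ell^s+\sigma)$ of a candidate. Likewise, for $c$ small, on a good cube of side $h$ every branch is uniformly within $\sigma w$ of a polynomial in the list used in (3).

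*Step 2: cost.* Fix one localization and a level $i\ge2$. Given the table, a cube is active only if $\eta$ is within $2\rho_i$ of one of $(2L)^\nu$ fixed points. By (A3), this has probability at most $C\rho_i^r$, whether or not the probes are good. The definition of $h_{i-1}$ gives

$$h_{i-1}^s\le2^s\big(M^{-sS_{i-1}/p}+\sigma+h_i\big).$$

Since $\lambda S_{i-1}=S_i-1$, the expected number of active cubes at level $i$ is at most

$$Ch_i^{-p}\big\{(h_i+T\sigma)^r+M^{1-S_i}\big\}.\tag{5}$$

This also holds for $i=1$, because $S_1=1$. For $i<R$ we have $h_i\ge M^{-S_i/p}$ and $h_i\ge\sigma^{1/s}\ge\sigma$, so (5) is at most $C(T^r\sigma^{-k/s}+M)$. For $i=R$ it is $CV(\ell)$. Each probe costs $\nu m$ simulations, and the final sample costs $\lceil(\Gamma+1)/\tau^2\rceil$. Summing gives (4).

*Step 3: retention.* Suppose that the noise in the observed summary satisfies $|\xi|\le T$, and that all cubes containing $\theta^*$ at levels below $R$ are good. By Step 1 and (A1), some candidate at level $i-1$, evaluated at the centre of the level-$i$ cube of $\theta^*$, is within $C(h_i+h_{i-1}^s+T\sigma)$ of $\eta$. For $C_0\ge C$, induction on $i$ shows that this cube is active. Thus

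$$\mathbb P(\theta^*\notin\mathbb A)\le\Delta(q)+2\tau.\tag{6}$$

*Step 4: error.* The $\rho_i$ are nonincreasing powers of two. Given the table, the active cubes therefore depend on $\eta$ only through its bin $B$ in the finest grid used by the two localizations. For $R=1$, take $B=\mathbb R^d$. Write $\mathbb A_B$ for the active region and $\hat f_B$ for the fit, and imagine a separate final sample for every $B$. The test made on the finest grid shows that

$$\text{each }\theta\text{ lies in }\mathbb A_B\text{ for at most }4^d(2L)^\nu\text{ bins }B.\tag{7}$$

Set $\hat F(\theta,y)=\mathbf 1_{\mathbb A_B}(\theta)\hat f_B(y|\theta)$ for $y\in B$. This random function is independent of $(\theta^*,\eta)$. For nonnegative $F$ and $f$, the total variation distance between their normalizations is at most $\int|F-f|/\int f$. The error is therefore at most

$$\mathbb E\iint|\hat F-f|\,\mathrm d\Pi\,\mathrm dy\le\mathbb P(\theta^*\notin\mathbb A)+\mathbb E\sum_B\int_{\mathbb A_B}\|\hat f_B(\cdot|\theta)-f(\cdot|\theta)\|_1\,\Pi(\mathrm d\theta).\tag{8}$$

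Let $\mathbb U$ be the union of the bad cubes of side $h$ at level $R$. By Step 1, some member of $\mathscr H$ is within $\Delta(q)$ of $f(\cdot|\theta)$ in $L^1$ for all $\theta\in\mathbb A_B\setminus\mathbb U$. Apply Lemma 1, given the table, with reference measure $\Pi(\mathrm d\theta|\mathbb A_B)\,\mathrm dy$. The term of (8) indexed by $B$ then has conditional mean at most

$$(3\Delta(q)+4\tau)\,\Pi(\mathbb A_B)+6\,\Pi(\mathbb A_B\cap\mathbb U).$$

Now sum over $B$ using (7), and use $\mathbb E\,\Pi(\mathbb U)\le\tau$ and (6). □

*Proof of Theorems 1(a), 2(a) and 3(a).* Fix a sequence of $J$-tuples of finite Gaussian mixtures, each tuple of total mass one, that is $L^1$-dense among all $J$-tuples of nonnegative functions of total mass one. For an integer $l\ge2$, let every $\mathscr L_G$ consist of its first $l$ terms. Take

$$T=l,\qquad\tau=w=1/l,\qquad g=2^{-l},\qquad M=\sigma^{-p/(sS_R)}.$$

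Since $\sigma^{-p/s}M^{1-S_R}=M$, the bound (4) is at most

$$C(l)\,R\log(eR)\,\sigma^{-a_R}.\tag{9}$$

The set $\{q_\infty(\cdot|\theta):\theta\in\mathbb T\}$ is compact in $L^1$. It is therefore uniformly tight and uniformly continuous under translation. Together with (A4) and uniform continuity in $\theta$, this gives $\Delta(q)\to0$ along any sequence $l=l_n\to\infty$.

For Theorem 1(a), let $l_n$ grow so slowly that (9) is $o(N)$. By Markov's inequality the budget is exceeded with vanishing probability, and Proposition 1 gives the result.

Under the rank condition, fix $\zeta>0$. Choose a compact set $\mathbb K$ in the interior of $\mathbb T$, with $\Pi(\mathbb K)\ge1-\zeta$, on which the prior density is bounded and all Jacobians have rank at least $r$. The inverse function theorem and compactness give

$$\Pi\{\theta\in\mathbb K:|b_j(\theta)-y|\le\rho\}\le C_\zeta\rho^r .$$

Choose $t$ with $\mathbb P(|\xi|>t)\le\zeta$ for large $n$. Restricted to the event $\{\theta^*\in\mathbb K,\ |\xi|\le t\}$, the bound (A3) holds with another constant. By Step 2, the expected cost on this event is $o(N)$. The budget is thus exceeded with probability at most $2\zeta+o(1)$, and $\zeta$ is arbitrary.

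For Theorem 2(a), we have $\lambda=s$ and $S_R\ge s^{R-1}\ge s^{-1}\log(1/\sigma)$. Hence $\sigma^{-a_R}\le e^p$ in (9), and the same argument applies. For Theorem 3(a), run the procedure separately for each observation, with budget $N/D$. □

### B. A random simulator

Let $\Pi$ be uniform, and let $\varphi_d$ be the standard Gaussian density. Write $\theta=(u,v)\in[0,1]^r\times[0,1]^k$. Split $\eta=(\eta',\eta'')$ and $\xi=(\xi',\xi'')$ after the first $r$ coordinates.

Fix $\zeta\in(0,1)$ and dyadic sides $1=h_0\ge\dots\ge h_R$. Let $\psi:\mathbb R^p\to[0,1]$ be smooth, supported inside the unit cube, and equal to $1$ on a set of volume at least $1-\zeta/R$. We may take its derivatives up to order $\lceil s\rceil$ to be bounded by $C(R/\zeta)^{\lceil s\rceil}$. Let $\psi_Q$ be its rescaling to a cube $Q$. Put

$$b(\theta)=(u+W(\theta),0),\qquad W=W^\circ+\sum_{i=0}^R\delta_i\sum_{Q\text{ of side }h_i}Z_{i,Q}\,\psi_Q,\tag{10}$$

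where $\delta_i=\kappa h_i^s$, $\kappa=c(\zeta/R)^{\lceil s\rceil+1}$, and the $Z_{i,Q}$ are independent and uniform on $[-1,1]^r$. For $c$ small, the double sum has Hölder norm and Lipschitz constant at most $1/4$.

The term $W^\circ$ obeys the same bounds and vanishes on the boundary of $\mathbb T$. The noise density satisfies $\varphi_d/2\le q(\cdot|\theta)\le2\varphi_d$. Both $W^\circ$ and $q$ may be random, independently of $Z$. Until Section VI-D, we take $W^\circ=0$ and $q=\varphi_d$.

For each $v$, the map $u\mapsto u+W(u,v)$ is a bijection of $[0,1]^r$ that fixes the boundary. It shrinks distances by at most a factor of two, and its Jacobian determinant lies in $[2^{-r},2^r]$. In particular, (A1)–(A3) hold for large $L$. The worst-case error is at least the average error over (10), so all probabilities below include the draw of the simulator.

Let $\mathcal I=\{\eta'\in[-1,2]^r\}$. Let $\mathcal E_{i,t}$ be the event that the cube $Q$ of side $h_i$ containing $\theta^*$ has $\psi_Q(\theta^*)=1$ and receives no simulation in the first $t$ rounds. We allow $t=0$ and $t=\infty$.

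**Lemma 2** (Hiding the parameter)**.**

*(a) Let $F\ge0$, with $\int_{\mathbb T}F\le1$, be determined by $\eta$, the procedure's own randomness and the first $t$ rounds. Then*
$$\mathbb E\big[F(\theta^*)\mathbf 1_{\mathcal I\cap\mathcal E_{i,t}}\big]\le C\delta_i^{-r}.$$

*(b) For every realization of the simulator, with the maximum taken over cubes of side $\ell$,*
$$\mathbb E\big[\mathbf 1_{\mathcal I}\max_Q\Pi(Q|\eta)\big]\le C\ell^p(\ell+\sigma)^{-r}.$$

*(c) Consider a procedure with budget $N\ge1$. Put $M=CRN/(\zeta\kappa^r)$ with $C$ large, and let $h_i$ be the largest dyadic number not exceeding $M^{-S_i/p}$. Then $\mathcal E=\bigcap_{i=0}^R\mathcal E_{i,i}$ satisfies $\mathbb P(\mathcal I\setminus\mathcal E)\le3\zeta$.*

*(d) If $\eta'\in[0,1]^r$, the posterior law of $(\eta'-u-W(\theta))/\sigma$ has density at most $C_1\varphi_r$, where $C_1$ depends only on $r$.*

*Proof.* Write $\phi(y'')=\sigma^{-(d-r)}\varphi_{d-r}(y''/\sigma)$, which integrates to one. We take $\phi=1$ if $d=r$.

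(a) The expectation equals

$$\int_{y'\in[-1,2]^r}\int_{\mathbb T}\mathbb E_y\big[f(y|\theta)F(\theta)\mathbf 1_{\mathcal E_{i,t}(\theta)}\big]\,\mathrm d\theta\,\mathrm dy .$$

Under $\mathbb E_y$, the simulator has the law (10) and the procedure is run on the fixed input $y$. The event $\mathcal E_{i,t}(\theta)$ is $\mathcal E_{i,t}$ with $\theta$ in place of $\theta^*$.

Let $Q$ be the cube of side $h_i$ containing $\theta$. Fix all random seeds and all coefficients except $Z_{i,Q}$. This coefficient changes the simulator only on $Q$. If the first $t$ rounds avoid $Q$ for one of its values, they are identical for all of its values. Hence $F(\theta)\mathbf 1_{\mathcal E_{i,t}(\theta)}$ does not depend on $Z_{i,Q}$. When $\psi_Q(\theta)=1$, the average of $f(y|\theta)$ over $Z_{i,Q}$ is at most $2(2\delta_i)^{-r}\phi(y'')$. Integrating over $\theta$ and then over $y$ gives (a).

(b) For a cube $Q$ of side $\ell$,

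$$\int_Qf(y|\theta)\,\mathrm d\theta\le C\ell^k\min\{1,(\ell/\sigma)^r\}\,\phi(y'').$$

The first bound in the minimum comes from the change of variables $u\mapsto u+W(u,v)$, and the second from bounding the density. The left side is $\Pi(Q|y)$ times the marginal density of $y$. Maximize over $Q$ and integrate over $y$.

(c) The probability that $\psi_Q(\theta^*)\ne1$ at some level is at most $(R+1)\zeta/R\le2\zeta$. The cubes are nested. So on $\mathcal E_{i-1,i-1}$, the level-$i$ cube of $\theta^*$ receives no simulation before round $i$.

Let $F(\theta)$ be the number of round-$i$ simulations in the level-$i$ cube of $\theta$, divided by $Nh_i^p$. By (a), the probability that $\mathcal I\cap\mathcal E_{i-1,i-1}$ holds and round $i$ hits the level-$i$ cube of $\theta^*$ is at most

$$CNh_i^p\delta_{i-1}^{-r}\le CN\kappa^{-r}M^{-S_i+\lambda S_{i-1}}=\frac{CN}{\kappa^rM}\le\frac\zeta R .$$

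Sum over $1\le i\le R$.

(d) Change variables as in (b), and use $\varphi_d/2\le q\le2\varphi_d$. The normalizing constant is bounded below because $\mathcal N(\eta',\sigma^2I)$ gives mass at least $3^{-r}$ to $[0,1]^r$. □

### C. Lower bounds for consistency

Let $\pi(\cdot|\eta)$ be the posterior density. Let $\hat\pi$ be the density of the absolutely continuous part of $\hat\Pi$. One minus the error equals

$$\mathbb E\min\{1,\hat\pi(\theta^*)/\pi(\theta^*|\eta)\}.$$

With Gaussian noise, the change of variables above gives $\pi(\theta^*|\eta)\ge(2\sigma)^{-r}\varphi_r(\xi')$. Also, $|\xi|\le t$ implies $\mathcal I$ when $\sigma t\le1$. Applying Lemma 2(a) to $F=\hat\pi$, we obtain, for any level $i$ and any such $t$,

$$1-\text{error}\le\mathbb P(|\xi|>t)+\mathbb P(\mathcal I\setminus\mathcal E_{i,\infty})+C_t(\sigma/\delta_i)^r.\tag{11}$$

In each proof below we show that $\sigma/\delta_i\to0$ and that the middle term is at most $3\zeta+o(1)$. Letting $t\to\infty$ and $\zeta\to0$ then finishes the proof.

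*Proof of Theorem 3(b).* Use (10) with $R=1$ and $h_1=h$. At $h=\sigma^{1/s}$, the hypotheses give

$$N(h^p+h^k/D)\to0,\qquad Dh^p\to0 .$$

We can therefore choose a dyadic $h$ with the same two properties and with $h/\sigma^{1/s}\to\infty$. Then $\sigma/\delta_1\to0$.

Index the observations by $l\le D$. For cubes of side $h$, put

$$\mu(Q)=\frac1D\sum_l\mathbf 1_{\mathcal I_l}\,\Pi(Q|\eta_l).$$

Given the simulator, the summands are independent, with mean at most $h^p$. Lemma 2(b) gives $\mathbb E\sum_Q\mu(Q)^2\le h^p+Ch^k/D$.

Given the simulator and the observations, $\theta_l^*$ is independent of the run of the procedure. Consider the probability that $\mathcal I_l$ holds and the procedure simulates in the cube of $\theta_l^*$. By the Cauchy–Schwarz inequality, its average over $l$ is

$$\mathbb E\sum_{Q\text{ simulated}}\mu(Q)\le\big\{N(h^p+Ch^k/D)\big\}^{1/2}\to0 .$$

For each $l$, regard the other observations as extra simulations at uniform parameter values. They hit the cube of $\theta_l^*$ with probability at most $Dh^p\to0$. Apply (11) with $i=1$ to each $l$, and average. □

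*Proof of Theorems 1(b) and 2(b).* If $a_R=k/s$, then $r<p$, and Theorem 1(b) is the case $D=1$ of Theorem 3(b).

Otherwise, choose the sides as in Lemma 2(c). For an $R$-round procedure, $\mathcal E_{R,R}=\mathcal E_{R,\infty}$. So the middle term of (11) is at most $3\zeta$ when $i=R$. Moreover,

$$\sigma/\delta_R\le2^s\kappa^{-1}\sigma M^{sS_R/p}.$$

For fixed $R$ and $\zeta$, this is a constant multiple of $(N\sigma^{a_R})^{1/a_R}$, which tends to zero.

For Theorem 2(b), take $R=\lfloor\alpha\Lambda\rfloor$. Then $\log M$ and $\log(1/\kappa)$ are $O(\Lambda)$, while $S_R=O((\log(1/\sigma))^\alpha)$. Hence $\log(1/\delta_R)=o(\log(1/\sigma))$, and again $\sigma/\delta_R\to0$. Finally, a procedure with budget $\alpha\Lambda$ has at most $\alpha\Lambda$ nonempty rounds. □

### D. Convergence rates

*Proof of Theorem 4, upper bound.* Take $\tau=\varepsilon$, $T=1+L\log(L/\varepsilon)$, $w=\varepsilon/T^d$, and a dyadic $g\asymp w^{1/\beta}$. By (A5), the noise has mass at most $\varepsilon$ outside $\{|\xi|\le T-1\}$, and each $q_j$ is Lipschitz. The first two terms of $\Delta(q)$ are therefore $O(\varepsilon)$.

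Cover $G\times[-T,T]^d$ by $O((T/g)^d)$ cells of side $g$. On each cell, round the Taylor coefficients of each $q_j$ to multiples of $w$. The rounded coefficients determine $q$ to within $Cw$ on this set, and so to within $C\varepsilon$ in $\sup_{\theta\in G}\|\cdot\|_\theta$.

Choose one noise law satisfying (A5) for each pattern of coefficients that occurs. By $L^1$-continuity, we may replace it, to within $\varepsilon$, by Gaussian mixtures that are constant in $\theta$ on small cubes. This gives lists with $H\le C(T/g)^d\log(1/w)$ and $\Delta(q)\le C\varepsilon$.

Take $M=N_{\rm amort}^{1/S_R}$. Up to powers of $\log(1/\varepsilon)$, the bound (4) is

$$M+\sigma^{-k/s}+N_{\rm seq}+N_{\rm amort}M^{1-S_R}\le2M+2N_{\rm seq}.$$

The error is at most $C\varepsilon$. Rescaling $\varepsilon$ completes the upper bound. □

*Proof of Theorem 4, lower bound.* Let $\varepsilon'$ be a constant multiple of $\varepsilon$, fixed in Step 3. We let $(W^\circ,q)$ in (10) depend on independent uniform signs $\omega$, in two ways. Each has the following properties when $\sigma$ and $\varepsilon'$ are small.

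- **(F1)** Each sign is attached to a cube of side $\ell$. Reversing it changes $f(\cdot|\theta)$ only on that cube, and by at most $\gamma$ in Kullback–Leibler divergence.
- **(F2)** A function of $(Z,\theta^*,\eta)$ selects at most one sign, attached to the cube of $\theta^*$. On an event $\mathcal J\subset\mathcal I$ of probability at least $c_0$, reversing this sign multiplies $f(\eta|\theta^*)$ by at least $1/2$, and changes $\log\pi(\theta^*|\eta)$ by at least $3\varepsilon'/2$ in absolute value.

Here $c_0>0$ depends only on $(p,d,r)$.

Let $\psi^\circ$ be a fixed bump like $\psi$, equal to $1$ on at least half of the unit cube. In both constructions, $\mathcal J$ requires that $u^*\in[1/4,3/4]^r$, that $\psi^\circ_Q(\theta^*)=1$, and that the observed noise $\xi$ be bounded by a constant. The point $u^*+W(\theta^*)$ is then at least $1/8$ from the boundary of $[0,1]^r$. So $\eta'\in[0,1]^r$ for small $\sigma$, and Lemma 2(d) applies. Note also that a reversal multiplies the marginal density of $\eta$ by the posterior mean of the likelihood ratio.

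*Step 1: perturbing the branch.* Take $q=\varphi_d$ and

$$W^\circ=\sigma\varepsilon'\sum_Q\omega_Q\,\psi^\circ_Q\,e_1 .$$

The cubes have a dyadic side $\ell\asymp(\sigma\varepsilon')^{1/s}$, with the constant large enough for the required bounds on $W^\circ$. Then (F1) holds with $\gamma=2\varepsilon'^2$.

Select the sign of the cube of $\theta^*$. At a point $\theta$, put $z=(\eta-b(\theta))_1/\sigma$. The reversal multiplies the likelihood by $\exp(xz-x^2/2)$, where $|x|\le2\varepsilon'$. By Lemma 2(d), the log marginal density changes by at most $C_2\varepsilon'$, where $C_2$ depends only on $r$.

Let $\mathcal J$ also require $\xi_1\ge C_2+2$ and $|\xi|\le C_2+3$. At $\theta^*$ we then have $|x|=2\varepsilon'$ and $z=\xi_1$. The absolute change in the log likelihood is $O(\varepsilon')$, and is at least $2(C_2+2)\varepsilon'-2\varepsilon'^2$. This proves (F2).

*Step 2: perturbing the noise.* Take $W^\circ=0$ and

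$$q(\xi|\theta)=\varphi_d(\xi)+\varepsilon'\sum_{Q,U}\omega_{Q,U}\,\psi^\circ_Q(\theta)\,\chi_U(\xi).$$

Here $Q\subset\mathbb T$ and $U\subset[0,1]^d$ range over dyadic cells of side $\ell\asymp\varepsilon'^{1/\beta}$, with the constant large enough for (A5). The function $\chi$ is smooth, supported inside the unit cube, bounded by $1$ in absolute value, of integral zero, and equal to $1$ on a set of positive volume. Its rescaling to $U$ is $\chi_U$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives (F1) with $\gamma=C\varepsilon'^2\ell^d$.

Select the pair $(Q,U)$ containing $(\theta^*,\xi)$, if there is one. This is allowed because $\xi=(\eta-b(\theta^*))/\sigma$ and $b$ does not involve $\omega$. Let $\mathcal J$ also require $\chi_U(\xi)=1$.

The reversal changes $q(\xi|\theta^*)$ by $2\varepsilon'$, and both values lie in $[c,1]$. So the log likelihood changes by between $2\varepsilon'$ and $C\varepsilon'$. At a general $\theta$, the likelihood ratio is $1+O(\varepsilon')$, and it equals $1$ unless $(\eta-b(\theta))/\sigma\in U$. By Lemma 2(d), this has posterior probability $O(\ell^r)$. The log marginal density thus changes by $O(\varepsilon'\ell^r)\le\varepsilon'/2$, which proves (F2).

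*Step 3: reversing the sign.* Consider a procedure that makes at most $N\ge1$ simulations in expectation. Let $\pi$ and $\tilde\pi$ be the posterior densities at $\theta^*$ before and after the reversal. Let $\mathrm{LR}$ be the likelihood ratio, after to before, of the observation and all the simulations.

The selection does not depend on $\omega$. The reversal is therefore an involution that preserves the uniform law of the signs, and

$$\mathbb E\,|1-\hat\pi(\theta^*)/\pi|=\mathbb E\big[\mathrm{LR}\,|1-\hat\pi(\theta^*)/\tilde\pi|\big].$$

The left side is at most twice the error. For every $x$,

$$|1-x/\pi|+|1-x/\tilde\pi|\ge\frac{|\pi-\tilde\pi|}{\max(\pi,\tilde\pi)},$$

and on $\mathcal J$ the right side is at least $1-e^{-3\varepsilon'/2}\ge\varepsilon'$. Let $\mathrm{LR}_{\rm sim}$ be the part of $\mathrm{LR}$ due to the simulations. On $\mathcal J\cap\{\mathrm{LR}_{\rm sim}\ge1/2\}$ we have $\mathrm{LR}\ge1/4$. Consequently,

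$$\text{error}\ge\frac{\varepsilon'}{16}\,\mathbb P\big(\mathcal J\cap\{\mathrm{LR}_{\rm sim}\ge1/2\}\big).\tag{12}$$

Put $\zeta=c_0/12$ and $\varepsilon'=64\varepsilon/c_0$. Let $Y$ be the number of simulations in the cube of side $\ell$ containing $\theta^*$, and put $y_0=\zeta^2/(2\gamma)$.

Condition on $(Z,\omega,\theta^*,\eta)$, and stop the run just before the number of simulations in that cube would exceed $y_0$. By the chain rule and (F1), the laws of the stopped run before and after the reversal have divergence at most $y_0\gamma$. A likelihood ratio is below $1/2$ with probability at most twice the total variation distance. Pinsker's inequality therefore gives

$$\mathbb P(\mathrm{LR}_{\rm sim}<1/2,\ Y\le y_0)\le\sqrt{2y_0\gamma}=\zeta .$$

If $\mathbb P(\mathcal I\cap\{Y>y_0\})\le5\zeta$, then (12) gives an error of at least $2\varepsilon$. So a procedure with error at most $\varepsilon$ must satisfy

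$$\mathbb P(\mathcal I\cap\{Y>y_0\})>5\zeta.\tag{13}$$

*Step 4: counting simulations.* Impose the budget $N/\zeta$. By Markov's inequality, this alters the run with probability at most $\zeta$. Let $Y$ now refer to the capped run, for which (13) holds with $4\zeta$ in place of $5\zeta$.

Given the simulator and $\eta$, the run is independent of $\theta^*$. By Lemma 2(b),

$$\mathbb E[Y\mathbf 1_{\mathcal I}]\le CN\ell^p(\ell+\sigma)^{-r}.$$

Markov's inequality and (13) then give, for any number of rounds,

$$N\ge c\,\gamma^{-1}\ell^{-p}(\ell+\sigma)^r.\tag{14}$$

For $R$ rounds, choose the sides $h_i$ as in Lemma 2(c), for the budget $N/\zeta$. Then $M\asymp N$. Apply Lemma 2(a), on $\mathcal E_{i-1,i-1}$, to the normalized number of round-$i$ simulations in the cube of side $\ell$ containing $\theta$. Summing over rounds gives

$$\mathbb E[Y\mathbf 1_{\mathcal I\cap\mathcal E}]\le C\sum_{i=1}^RN\ell^p\delta_{i-1}^{-r}\le C\ell^pN^{1+\lambda S_{R-1}}=C\ell^pN^{S_R}.$$

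Since $\mathbb P(\mathcal I\setminus\mathcal E)\le3\zeta$, inequality (13) forces

$$N\ge c\,(\gamma^{-1}\ell^{-p})^{1/S_R}.\tag{15}$$

In Step 1, $\ell\asymp\ell_1$ and $\gamma^{-1}\ell^{-p}\asymp A_1$. In Step 2, $\ell\asymp\ell_2$ and $\gamma^{-1}\ell^{-p}\asymp A_2$. Combining (14) and (15) for the two constructions gives the stated lower bounds. The restriction $N\ge1$ is harmless, since $N_{\rm seq}\ge\varepsilon^{-2}$ and $\varepsilon_0$ is small. □
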